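# Dueling Bandits with Near-Ties: The Minimax Top Cycle Regret up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramamohan, Rajkumar and Agarwal (2016) bounded the regret of dueling bandits relative to general tournament solutions. With $K$ arms, $T$ trials and all pairwise gaps at least $\Delta$, their bound is of order $(K/\Delta)^2\ln T$ in the worst case, and one nearly tied pair can make it vacuous. We study the margin regret, which charges a losing arm the largest margin by which a winner beats it. For the top cycle, we give an anytime algorithm that does not know $\Delta$. With high probability and up to one logarithmic factor, its regret is at most

$$\min\{T,\ K^{1/3}T^{2/3},\ (K/\Delta)^{4/3},\ K/\Delta^2\}.$$

For $K\ge7$ and $\Delta\le1/4$, a constant multiple of the same expression is a lower bound on the minimax expected regret. In contrast, for fixed $K$ and $\Delta\le1/4$, every other tournament solution contained in the top cycle has minimax margin regret $\Omega(\min\{T,\Delta^{-2}\})$.

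## 1 Introduction

In a stochastic dueling bandit problem, a learner repeatedly picks two arms and observes a noisy comparison between them [2]. Much of the theory assumes a Condorcet winner, an arm that beats all others [3, 4]. Ramamohan, Rajkumar and Agarwal [1] removed this assumption by measuring regret against a tournament solution, such as the top cycle, the uncovered set or the Banks set.

Their main result [1, Theorem 8] concerns the UCB-TS algorithm, run with a parameter $\alpha>1/2$ and a selection procedure meeting their safety conditions. Let $r$ be a symmetric pairwise regret with values in $[0,1]$ that vanishes on pairs of winners. Then, with probability at least $1-\delta$, the regret after $T$ trials is at most

$$\left(\frac{(4\alpha-1)K^2}{(2\alpha-1)\delta}\right)^{1/(2\alpha-1)}+4\alpha\ln T\sum_{i<j}\frac{r(i,j)}{\Delta_{ij}^2}.\tag{1}$$

Here $\Delta_{ij}$ is the distance from $1/2$ of the probability that $i$ is preferred to $j$. The bound diverges when a pair with non-negligible regret approaches a tie. When a Condorcet winner exists, one can instead achieve expected regret $O(\min\{K\ln T/\Delta,\sqrt{KT}\})$ [4]. We ask how much of the inverse-square dependence in (1) is needed when there may be no Condorcet winner.

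**Our results.** We use the margin regret (Definition 3). It is covered by (1), and for the three solutions above it reduces to the usual regret when there is a Condorcet winner.

- For the top cycle, we lower the worst-case order $(K/\Delta)^2$ of (1) to $\min\{(K/\Delta)^{4/3},K/\Delta^2\}$. The same algorithm has regret $\tilde O(K^{1/3}T^{2/3})$ however small the gaps are (Theorem 4).
- For $K\ge7$ and $\Delta\le1/4$, these rates are optimal jointly in $K$, $T$ and $\Delta$, up to a factor $O(\ln T)$ (Theorem 7 and Corollary 8).
- For every other tournament solution contained in the top cycle, the exponent of $1/\Delta$ in (1) cannot be lowered, and no sublinear gap-free bound exists (Theorem 9).

| Target | Gap-dependent rate | Gap-free rate |
|---|---|---|
| Condorcet winner, assumed to exist [4] | $K/\Delta$ | $\sqrt{KT}$ |
| Top cycle, upper bound of [1] | $(K/\Delta)^2$ | none |
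| **Top cycle, upper and lower bounds** ($K\ge7$) | $\min\{(K/\Delta)^{4/3},K/\Delta^2\}$ | $K^{1/3}T^{2/3}$ |
| **Other solutions within the top cycle, lower bounds** (fixed $K$) | $1/\Delta^2$ | $T$ |

*Table 1: Worst-case margin regret for large enough $T$ and $\Delta\le1/4$. Logarithmic factors are omitted. Bold rows are proved here.*

**Related work.** The closest work is [1]. For the Copeland set, Zoghi et al. [5] give logarithmic regret bounds, and Komiyama et al. [6] identify the optimal coefficient of $\ln T$, in the manner of Graves and Lai [7]. Such asymptotic results fix the instance, so their $o(\ln T)$ terms may hide the dependence on $K$ and $\Delta$ studied here.

Gap-free bounds are known for other objectives. The $\sqrt T$-type guarantees for von Neumann winners [8] allow wins and losses against a fixed opponent to cancel, which the top cycle regret does not. The rate $K^{1/3}T^{2/3}$ arises for Borda regret [9]. There, as in hard partial monitoring games [10] and in our lower bound, the reason is that informative actions are costly. Saad et al. [11] study the cost of locating a few informative pairs when identifying a Condorcet winner. Our lower bound also hides such pairs.

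Several of our ingredients are familiar. Knockout tournaments are standard (see [12] for a recent use), and the term $K/\Delta^2$ is just what a plain knockout gives. Spanning trees are known certificates of top cycle membership [13]. Walks in which a challenger replaces a champion underlie the Markov tournament solution [14] and appear in dueling bandits in [15, 16]. Testing at a random precision is a form of Levin's work investment strategy (see [17]). Our contribution is to use these tools to bound the regret of arms whose membership is still undecided, and to show that the resulting rates are nearly optimal.

**Organization.** Section 2 gives definitions, Section 3 the algorithms and Section 4 the lower bounds. The theorems are proved in the appendices.

## 2 Dueling Bandits, Tournament Solutions, and Margin Regret

**Dueling bandits.** There are $K\ge2$ arms. A preference matrix $\mathbf P\in[0,1]^{K\times K}$ satisfies $P_{ij}+P_{ji}=1$, and $P_{ij}\ne\frac12$ for $i\ne j$. On trial $t$ the learner picks a pair $(i_t,j_t)$, possibly with $i_t=j_t$, and observes an independent Bernoulli$(P_{i_tj_t})$ outcome.

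Let $\mathcal P_K$ be the set of preference matrices. Write $\Delta_{ij}=|P_{ij}-\frac12|$ for the *gap*, or *margin*, of a pair. Let $\mathcal P_K(\Delta)$ consist of the matrices with $\Delta_{ij}\ge\Delta$ for all $i\ne j$.

**Tournament solutions.** Arm $i$ *beats* arm $j$, written $i\to j$, if $P_{ij}>\frac12$. These edges form the tournament of $\mathbf P$.

**Definition 1 (Tournament solution).** A tournament solution $\mathrm S$ assigns a nonempty set of arms to every tournament on $[K]$, and commutes with relabeling of the arms. We write $\mathrm S(\mathbf P)$ for its value on the tournament of $\mathbf P$.

**Definition 2 (Top cycle).** $\mathrm{TC}(\mathbf P)$ is the smallest nonempty set of arms each of which beats every arm outside the set.

The top cycle is also the unique nonempty strongly connected set that beats all arms outside it [14]. We will often use the following consequence of the definition:

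$$i\to j\ \text{ and }\ j\in\mathrm{TC}(\mathbf P)\quad\Longrightarrow\quad i\in\mathrm{TC}(\mathbf P).\tag{2}$$

Arm $i$ *covers* $j$ if it beats $j$ and every arm that $j$ beats. The uncovered set consists of the arms that no arm covers. It lies within the top cycle and contains the Banks and Copeland sets [14].

**Regret measures.** Write $x^+=\max\{x,0\}$.

**Definition 3 (Margin regret).** Put $r^{\mathrm S}(i)=0$ for $i\in\mathrm S(\mathbf P)$, and otherwise

$$r^{\mathrm S}(i)=\max_{w\in\mathrm S(\mathbf P)}\left(P_{wi}-\tfrac12\right)^+.$$

The cumulative regret is $\mathcal R_T^{\mathrm S}=\sum_{t=1}^T\frac12\big(r^{\mathrm S}(i_t)+r^{\mathrm S}(j_t)\big)$.

For $\mathrm S=\mathrm{TC}$ this is the average top cycle regret of [1]. Replacing the average by the maximum changes it by at most a factor of two. The sum in (1) can be of order $(K/\Delta)^2$ for this regret: let one arm beat all others by $1/4$, and let all remaining gaps be $\Delta$.

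The minimax regret is

$$\mathfrak M^{\mathrm S}(K,T,\Delta)=\inf_{\text{algorithms}}\ \sup_{\mathbf P\in\mathcal P_K(\Delta)}\mathbf E\,\mathcal R_T^{\mathrm S},$$

where algorithms may be randomized and may know $K$, $T$ and $\Delta$. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 SKW-TC: Dueling Bandit Algorithm for Top Cycle

The algorithm SKW-TC (screen, knock out, walk) takes only $K$ and a confidence parameter $\delta\in(0,\frac12]$.

### 3.1 Resolved Pairs and Active Arms

For $n\ge1$ and $u\in(0,1]$, define

$$\beta(n)=\sqrt{\frac{\ln(4K^2n^2/\delta)}{2n}},\qquad \nu(u)=\left\lceil\frac{32}{u^2}\ln\frac K{\delta u}\right\rceil .$$

The algorithm keeps a directed graph $H$ on $[K]$, initially without edges. Suppose that distinct arms $i,j$ have been compared $n$ times in total, and $i$ has won a fraction at least $\frac12+\beta(n)$ of these comparisons. Then the edge $(i,j)$ is added to $H$ at once, and the pair is *resolved*.

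The subroutine PROBE$(i,j,u)$ compares $i$ and $j$ for as long as the pair is unresolved and has been compared fewer than $\nu(u)$ times in total. It does nothing if $i=j$.

The algorithm also keeps a set $A$ of *active* arms, initially $[K]$. Whenever an active arm is reachable in $H$ from a different active arm, it is removed from $A$. Removals are made one at a time, before the next trial. Counting each arm as reachable from itself, we have two invariants:

- **(I1)** Every arm is reachable in $H$ from some active arm.
- **(I2)** No active arm is reachable in $H$ from another active arm.

### 3.2 SKW-TC Algorithm

> **Algorithm 1** SKW-TC$(\delta)$
>
> Set the champion $a\leftarrow1$. For each phase $m=2,4,8,\dots$, put
> $$L=\ln(Km/\delta),\qquad \varepsilon=\min\{1,\sqrt{K/m}\},\qquad\gamma=\sqrt{L/m},$$
> and run the following three stages.
>
> 1. **Screen.** If $\varepsilon<1$, call PROBE$(i,j,\varepsilon)$ for all $i<j$.
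> 2. **Knock out.** For $\lceil KmL/\varepsilon\rceil$ trials, compare the two lowest-numbered arms currently in $A$.
> 3. **Walk.** If $\gamma<1$, perform $M=\lceil KL/\gamma\rceil$ steps. In each step:
>    - play $(a,a)$ for $m$ trials;
>    - draw $j\in[K]$ and $u\in(0,1]$ uniformly and independently;
>    - if $u\ge\gamma$, call PROBE$(j,a,u)$;
>    - if $(j,a)\in H$, set $a\leftarrow j$.
>
> **Commit.** As soon as $A$ is a singleton $\{i\}$, abandon the phases and play $(i,i)$ forever.

The exponent $4/3$ comes from the first two stages. Ignoring logarithms, screening costs $K^2/\varepsilon^2$ and leaves only active arms of regret below $\varepsilon$. The knockout may still take $K/\Delta^2$ trials, but each now costs at most $\varepsilon$. The two costs balance at $(K/\Delta)^{4/3}$.

The walk supplies cheap trials while the gaps are too small to resolve. Its champion never leaves the top cycle, and a champion outside the top cycle enters it with probability at least $(r^{\mathrm{TC}}(a)-\gamma)^+/K$ per step. So the champions' total regret in excess of $\gamma$ is about $K$, even if the walk never settles.

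To state the result, let $\theta$ be the largest number such that some arm reaches all others along edges of margin at least $\theta$. This is at least the smallest gap, and can be much larger.

**Theorem 4 (Regret bound for SKW-TC).** *Let $\mathbf P\in\mathcal P_K(\Delta)$ with $\Delta>0$, and let $\delta\in(0,\frac12]$. With probability at least $1-\delta$, SKW-TC$(\delta)$ satisfies all of the following for every $T\ge1$:*

$$\text{(a)}\qquad \mathcal R^{\mathrm{TC}}_T\le C\min\left\{\Big(\frac K\Delta\Big)^{4/3},\frac K{\Delta^2}\right\}\ln\frac K{\delta\Delta};$$

$$\text{(b)}\qquad \mathcal R^{\mathrm{TC}}_T\le C\,K^{1/3}T^{2/3}\Big(\ln\frac{KT}\delta\Big)^{2/3};$$

$$\text{(c)}\qquad \mathcal R^{\mathrm{TC}}_T\le C\Big(\frac K\theta\Big)^2\ln\frac K{\delta\theta}.$$

If the walk is omitted, we give up (b) and gain an instance-wise guarantee for every regret measure allowed in (1).

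**Theorem 5 (Regret bound without the walk).** *Under the assumptions of Theorem 4, run SKW-TC$(\delta)$ without its third stage. With probability at least $1-\delta$, bounds (a) and (c) hold. On the same event, for every $T$ and every symmetric $r:[K]^2\to[0,1]$ that vanishes on $\mathrm{TC}(\mathbf P)^2$,*

$$\sum_{t=1}^Tr(i_t,j_t)\le33\sum_{i<j}\frac{r(i,j)}{\Delta_{ij}^2}\ln\frac{K\min\{T,1/\Delta_{ij}\}}\delta .$$

For $T\ge K/\delta$, this is at most a constant multiple of (1) on every instance.

When the horizon is known, the walk alone gives a gap-free bound with no factor of $\ln T$.

**Theorem 6 (Gap-free bound for a known horizon).** *For every $K\ge2$ and $T\ge1$, there is an algorithm with $\mathbf E\,\mathcal R_T^{\mathrm{TC}}\le C(K\ln K)^{1/3}T^{2/3}$ for all $\mathbf P\in\mathcal P_K$.*

## 4 Lower Bounds for Top Cycle and Its Refinements

### 4.1 Top Cycle

Define

$$\Phi(K,T,\Delta)=\min\{T,\ K^{1/3}T^{2/3},\ (K/\Delta)^{4/3},\ K/\Delta^2\}.$$

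**Theorem 7 (Lower bound for top cycle).** *For $K\ge7$, $T\ge1$ and $\Delta\in(0,\frac14]$, we have $\mathfrak M^{\mathrm{TC}}(K,T,\Delta)\ge c\,\Phi(K,T,\Delta)$.*

The construction has many blocks of three arms, and the learner must rule out that a given block is the entire top cycle. A block may contain an arm that is free to explore. It may also be beaten by one hidden arm of the top cycle, in which case exploring it is costly. Searching for the hidden arm is costly too, because the candidates are hard to tell from arms of large regret. One family of instances yields all four terms of $\Phi$.

**Corollary 8 (Minimax top cycle regret).** *For $K\ge7$, $T\ge2$ and $\Delta\in(0,\frac14]$,*

$$c\,\Phi(K,T,\Delta)\le\mathfrak M^{\mathrm{TC}}(K,T,\Delta)\le C\,\Phi(K,T,\Delta)\ln T .$$

PROOF. The lower bound is Theorem 7. The regret never exceeds $T$, and $\Phi=T$ when $K\ge T$. So let $K<T$ and apply Theorem 4 with $\delta=1/T$. The failure event contributes at most $1\le\Phi$, and the logarithm in (b) is at most $3\ln T$. If $\Delta\ge1/T$, so is the logarithm in (a). If $\Delta<1/T$, the last two terms of $\Phi$ exceed $T$, so (a) is not needed. □

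### 4.2 Other Tournament Solutions

**Theorem 9 (Lower bound for refinements of top cycle).** *Let $\mathrm S$ be a tournament solution on $[K]$ that is always contained in the top cycle. Suppose that it differs from the top cycle on some tournament whose top cycle has $k$ arms. Then for $T\ge1$ and $\Delta\in(0,\frac14]$,*

$$\mathfrak M^{\mathrm S}(K,T,\Delta)\ge\frac{\min\{T,\Delta^{-2}\}}{1024\,k^2}.$$

For the uncovered, Banks and Copeland sets, one can take $k=4$ whenever $K\ge4$. Indeed, in a top cycle with edges $1\to2\to3\to4\to1$, $1\to3$ and $4\to2$, arm 1 covers arm 2.

Taking $\Delta=1/(4\sqrt T)$ in Theorem 9 and comparing with Theorem 6 gives a characterization.

**Corollary 10 (Gap-free learnability).** *Fix $K$, and let $\mathrm S$ be a tournament solution on $[K]$ that is always contained in the top cycle. Its minimax margin regret over $\mathcal P_K$ is $o(T)$ if and only if $\mathrm S=\mathrm{TC}$.*

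## 5 Conclusion

Among the tournament solutions contained in the top cycle, the inverse-square dependence on the gap in (1) can be improved, for margin regret, exactly for the top cycle itself. For $K\ge7$ and $\Delta\le1/4$, we have determined its minimax regret in all three parameters up to a factor $O(\ln T)$. The exact logarithmic factors remain open, including whether the factor $(\ln K)^{1/3}$ in Theorem 6 is needed. We have also not determined the top cycle rates for fewer than seven arms.

## A Proofs of Theorems 4 and 5

In Appendices A–C we write $r(i)=r^{\mathrm{TC}}(i)$ and $W=\mathrm{TC}(\mathbf P)$. For each $i\notin W$, fix an arm $w(i)\in W$ with $P_{w(i),i}=\frac12+r(i)$.

We use four lemmas. The first controls the graph $H$, the second the active arms, the third the walk, and the fourth the regret of a phase. Since $K/(\delta u)\ge4$, we have

$$\nu(u)\le\frac{33}{u^2}\ln\frac K{\delta u}.\tag{3}$$

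**Lemma 11.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which:*

1. *every edge of $H$ is an edge of the tournament of $\mathbf P$;*
2. *for every $u\in(0,1]$, a pair with $\Delta_{ij}\ge u$ is resolved after at most $\nu(u)$ comparisons.*

PROOF. Draw the outcomes of each unordered pair in advance, as an infinite i.i.d. sequence. Let $\mathcal E$ be the event that, for every pair and every $n$, the mean of the first $n$ outcomes differs from its expectation by less than $\beta(n)$. By Hoeffding's inequality,

$$\Pr(\mathcal E^c)\le\binom K2\sum_{n\ge1}\frac{2\delta}{4K^2n^2}\le\frac\delta2 .$$

On $\mathcal E$, an empirical mean of at least $\frac12+\beta(n)$ implies $P_{ij}>\frac12$. This proves part 1.

For part 2, let $x=K/(\delta u)\ge4$. By (3), $\nu(u)\le33x/u^2$, so

$$4K^2\nu(u)^2/\delta\le4356\,x^6\le x^{13}.$$

Hence $\beta(\nu(u))^2\le13u^2/64<u^2/4$. If $P_{ij}\ge\frac12+u$, the empirical mean after $\nu(u)$ comparisons therefore exceeds $\frac12+u-\beta(\nu(u))\ge\frac12+\beta(\nu(u))$. □

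**Lemma 12.** *On $\mathcal E$:*

1. *if $A=\{i\}$, then $i\in W$;*
2. *at all times after the screening stage of a phase, every active arm has $r(i)<\varepsilon$;*
3. *each pair of distinct arms is compared at most $\nu(\Delta_{ij})$ times;*
4. *all knockout stages together contain at most $K\nu(\Delta)$ trials.*

PROOF. By (2) and Lemma 11, any arm that reaches a member of $W$ in $H$ belongs to $W$. Together with (I1), this gives part 1.

Part 2 is trivial if $\varepsilon=1$. Otherwise, suppose that an active arm $i$ has $r(i)\ge\varepsilon$. Then $i\notin W$, and screening has put $(w(i),i)$ into $H$. By (I1), some active arm $i'$ reaches $w(i)$. Thus $i'\in W$, so $i'\ne i$. But $i'$ reaches $i$, contradicting (I2).

By (I2), two active arms never form a resolved pair. So neither the knockout nor PROBE ever compares a resolved pair, and part 3 follows from Lemma 11.

Finally, $A$ only shrinks, so the knockout stages use at most $K-1$ different pairs. As $\nu$ is nonincreasing, part 4 follows from part 3. □

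Number the steps of the walk consecutively across phases. Let $a_s$ be the champion at the start of step $s$, let $\gamma_s$ be the value of $\gamma$ in that step, and let $u_s$ be the precision drawn. Put

$$Y_s=(\gamma_s/u_s)^2\,\mathbf 1(u_s\ge\gamma_s).$$

**Lemma 13.** *There is an event $\mathcal E'\subseteq\mathcal E$ of probability at least $1-\delta$ on which*

$$\sum_s\big(r(a_s)-\gamma_s\big)^+\le K\big(1+\ln(4/\delta)\big),\tag{4}$$

*and on which the $Y_s$ of each phase with $\gamma<1$ sum to at most $2M\gamma+2L$.*

PROOF. Call step $s$ *lucky* if $a_s\notin W$, the arm drawn is $w(a_s)$, and $\gamma_s\le u_s\le r(a_s)$. Given the history before the draws, this has probability

$$h_s=\big(r(a_s)-\gamma_s\big)^+/K.$$

A step that is never performed is not lucky and has $h_s=0$. Since $(1-h)e^h\le1$, the process

$$Z_s=\mathbf 1(\text{none of steps }1,\dots,s\text{ is lucky})\cdot e^{h_1+\dots+h_s}$$

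is a nonnegative supermartingale with $Z_0=1$. By the maximal inequality for such processes, $\sup_sZ_s\le4/\delta$ with probability at least $1-\delta/4$.

In that case the $h_s$ preceding the first lucky step, or all the $h_s$ if there is none, sum to at most $\ln(4/\delta)$. The first lucky step adds at most 1. On $\mathcal E$, its probe resolves the pair, so the champion becomes $w(a_s)\in W$. On $\mathcal E$ a champion is only ever replaced by an arm that beats it. By (2), all later champions lie in $W$ and have $h_s=0$. This proves (4).

For the second claim, draw the $M$ precisions of each phase in advance. The corresponding $Y_s$ are independent, lie in $[0,1]$, and have mean $\gamma^2\int_\gamma^1u^{-2}\,du\le\gamma$. Thus $\mathbf E\,e^{Y_s}\le1+(e-1)\gamma\le e^{2\gamma}$. By Markov's inequality, their sum exceeds $2M\gamma+2L$ with probability at most $e^{-2L}=\delta^2/(Km)^2$. These probabilities sum to less than $\delta/4$ over $m=2,4,\dots$. A union bound with Lemma 11 completes the proof. □

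**Lemma 14.** *On $\mathcal E'$, the regret incurred in phase $m$ is at most $155\,KmL$.*

PROOF. Every trial costs at most 1, and $L\ge\ln(4/\delta)\ge1$.

*Screening.* If this stage is run, then $1/\varepsilon=\sqrt{m/K}\le m$. By (3), it takes at most $\binom K2\cdot33L/\varepsilon^2\le17KmL$ trials.

*Knockout.* By Lemma 12(2), the regret is at most $\varepsilon\lceil KmL/\varepsilon\rceil\le2KmL$.

*Self-comparisons of the champion.* We have $M\gamma\le KL+1$. By (4), the regret is at most

$$m\big(M\gamma+K(1+\ln(4/\delta))\big)\le m(KL+1+2KL)\le4KmL.$$

*Probes of the walk.* Since $1/\gamma\le m$, (3) shows that the probe of step $s$ takes at most $33L\gamma^{-2}Y_s=33mY_s$ trials. The total is at most

$$33m(2M\gamma+2L)\le33m(2KL+2+2L)\le132KmL.$$

Adding the four bounds gives the claim. □

PROOF OF THEOREM 4. Work on $\mathcal E'$ and fix $T$. By Lemma 12(1), no regret is incurred after committing. Call a phase *complete* if it has ended by trial $T$ and $|A|\ge2$ at its end.

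If no phase is complete, Lemma 14 gives $\mathcal R^{\mathrm{TC}}_T\le\min\{T,310K\ln(2K/\delta)\}$. This implies (a) and (c). It also implies (b), because $\min\{T,X\}\le X^{1/3}T^{2/3}$ for all $X\ge0$.

Otherwise, let $m$ be the last complete phase, with parameters $L,\varepsilon,\gamma$. Summing Lemma 14 over the phases $2,4,\dots,2m$ gives

$$\mathcal R_T^{\mathrm{TC}}\le155K\cdot4m\cdot2L=1240\,KmL.$$

It remains to bound $KmL$ in three ways.

*Bound (a).* Let $\Lambda=\ln(K/(\delta\Delta))$, so that $\Lambda\ge\ln8$. The knockout of phase $m$ ran to its end. Lemma 12(4) and (3) therefore give

$$mL/\varepsilon\le33\Lambda/\Delta^2.$$

Using $\varepsilon\le1$, we get $KmL\le33K\Lambda/\Delta^2$. We also get $m\le33\Lambda/\Delta^2$, so $L\le\ln33+\ln\Lambda+2\Lambda\le5\Lambda$.

Using $\varepsilon\le\sqrt{K/m}$ instead, we get $m^{3/2}L\le33\sqrt K\Lambda/\Delta^2$. Hence

$$KmL=K\,(m^{3/2}L)^{2/3}L^{1/3}\le C\,(K/\Delta)^{4/3}\Lambda .$$

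*Bound (b).* The knockout of phase $m$ took at least $KmL$ trials. So $KmL\le T$, and in particular $L\le\ln(KT/\delta)$. If $\gamma\ge1$, then $m\le L$ and

$$KmL\le\min\{T,KL^2\}\le K^{1/3}T^{2/3}L^{2/3}.$$

If $\gamma<1$, the walk took at least $Mm\ge KL^{1/2}m^{3/2}$ trials. This number is at most $T$, so

$$KmL=K\,(L^{1/2}m^{3/2})^{2/3}L^{2/3}\le K^{1/3}T^{2/3}L^{2/3}.$$

*Bound (c).* Suppose that $m\ge K/\theta^2$. Then $\varepsilon\le\theta<1$, so screening has put every edge of margin at least $\theta$ into $H$. Some arm therefore reaches all arms in $H$, and by (I1) so does some active arm. By (I2), $|A|=1$, which contradicts completeness. Hence $m<K/\theta^2$, and $KmL\le2(K/\theta)^2\ln(K/(\delta\theta))$. □

PROOF OF THEOREM 5. Lemmas 11 and 12 hold unchanged, and Lemma 14 holds on $\mathcal E$ with the two walk terms removed. The proofs of (a) and (c) make no other use of the walk.

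An arm is now compared with itself only after committing, and on $\mathcal E$ that arm lies in $W$. By Lemma 12(3), a pair $i<j$ is compared at most $\min\{T,\nu(\Delta_{ij})\}$ times in the first $T$ trials. If $T\ge1/\Delta_{ij}$, apply (3). Otherwise use $T\le\Delta_{ij}^{-2}\le33\Delta_{ij}^{-2}\ln(KT/\delta)$. Multiplying by $r(i,j)$ and summing gives the claim. □

## B Proof of Theorem 6

PROOF. Let $\gamma=(K\ln K/T)^{1/3}$. We must achieve expected regret $O(\gamma T)$, which is trivial if $\gamma\ge1$. So let $\gamma<1$, $M=\lceil K/\gamma\rceil$ and $m=\lceil T/M\rceil$. Start from any champion $a$, and perform $M$ steps of the following form:

1. Play $(a,a)$ for $m$ trials.
2. Draw $j\in[K]$ and $u\in(0,1]$ uniformly and independently.
3. If $u\ge\gamma$ and $j\ne a$, make $\lceil4u^{-2}\ln(Ku/\gamma)\rceil$ fresh comparisons of $j$ with $a$. Set $a\leftarrow j$ if $j$ wins a fraction at least $(1+u)/2$ of them.

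These steps last at least $T$ trials, so it suffices to bound their total regret.

By Hoeffding's inequality, the test accepts a challenger with $P_{ja}<\frac12$ with probability at most $(\gamma/(Ku))^2\le\frac14$. The same bound holds for the probability of rejecting a challenger with $P_{ja}\ge\frac12+u$. Consequently, in one step:

- a champion in $W$ leaves $W$ with probability at most $\int_\gamma^1(\gamma/(Ku))^2\,du\le\gamma/K^2$;
- a champion $a\notin W$ enters $W$ with probability at least $\frac3{4K}(r(a)-\gamma)^+$.

The number of entries exceeds the number of exits by at most one. Let $a_s$ be the champion at the start of step $s$. Since $M\gamma\le K+1\le K^2$, taking expectations gives

$$\frac3{4K}\,\mathbf E\sum_{s=1}^M(r(a_s)-\gamma)^+\le1+\frac{M\gamma}{K^2}\le2.$$

Thus $\mathbf E\sum_sr(a_s)\le M\gamma+8K/3\le5K$. The self-comparisons have expected regret at most $5Km\le5\gamma T+5K$.

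The expected number of test comparisons in one step is at most

$$1+\int_\gamma^\infty\frac4{u^2}\ln\frac{Ku}\gamma\,du=1+\frac{4(1+\ln K)}\gamma .$$

As $M\le2K/\gamma$, the total expected regret is $O(\gamma T+K\ln K/\gamma^2)=O(\gamma T)$. □

## C Proof of Theorem 7

PROOF. We may assume that $\Delta\ge1/(4\sqrt T)$. Raising a smaller $\Delta$ to this value shrinks $\mathcal P_K(\Delta)$ and leaves $\Phi$ equal to $\min\{T,K^{1/3}T^{2/3}\}$.

Fix an algorithm, and let $R$ be its worst-case expected regret over $\mathcal P_K(\Delta)$. Put $n=\lfloor(K-3)/4\rfloor$, so that $n\ge1$ and $n\ge K/10$. Two margins $\eta,\gamma\in[\Delta,\frac14]$ will be chosen at the end.

**Step 1: A family of matrices.** The arms are three core arms $x,y,z$, *sources* $c_1,\dots,c_n$, *blocks* $B_k=\{a_k,b_k,d_k\}$ for $k\in[n]$, and at most three spare arms. Fix an ordering of the arms in which all sources precede all block arms, and each $a_k$ precedes $b_k$.

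A *state* is a pair $\omega=(\sigma,\tau)\in\{0,1,\dots,n\}^n\times\{0,1\}^n$. Given a state, let

$$V=\{x\}\cup\{a_k:\sigma_k=0\}\cup\{c_l:\tau_l=1\},\qquad W=V\cup\{y,z\}.$$

Orient the pairs as follows:

- $y\to z$, and $z\to v\to y$ for every $v\in V$;
- every arm in $W$ beats every arm outside $W$;
- within $V$, and within the complement of $W$, earlier arms beat later ones.

The set $W$ is strongly connected, so it is the top cycle. In every state we have $z\to c_l$ and $a_k\to b_k$. Moreover, if $\sigma_k=l\ne0$, then $c_l$ beats all of $B_k$, whatever the value of $\tau_l$. We may therefore define $\mathbf P^\omega$ by assigning

- margin $\frac14$ to the edges $z\to c_l$ and $a_k\to b_k$;
- margin $\eta$ to the three edges from $c_{\sigma_k}$ to $B_k$, whenever $\sigma_k\ne0$;
- margin $\Delta$ to all other edges.

Then $\mathbf P^\omega\in\mathcal P_K(\Delta)$, and

$$\begin{aligned}
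\sigma_k=0&\ \Longrightarrow\ r(b_k)\ge\tfrac14,\\
\tau_l=0&\ \Longrightarrow\ r(c_l)\ge\tfrac14,\\
\sigma_k=l,\ \tau_l=1&\ \Longrightarrow\ r(i)\ge\eta\ \text{ for all }i\in B_k.
\end{aligned}\tag{5}$$

**Step 2: Three experiments.** Draw $\omega$ with independent coordinates. Each $\tau_l$ is a fair bit. Each $\sigma_k$ is $0$ with probability $\frac12$, and otherwise uniform on $[n]$. Independently, draw $(k,l)$ uniformly from $[n]^2$. Define three matrices:

- $\mathbf P^0$ is the matrix of the state obtained from $\omega$ by setting $\sigma_k=0$ and $\tau_l=0$.
- $\mathbf P^1$ is the matrix of the state obtained from $\omega$ by setting $\sigma_k=l$ and $\tau_l=1$.
- $\mathbf P^2$ agrees with $\mathbf P^0$ on the pairs disjoint from $B_k$. It has $a_k\to b_k$ with margin $\frac14$, and $b_k\to d_k\to a_k$ with margins $\Delta$. Every arm outside $B_k$ loses to $b_k$ by $\gamma$, and to $a_k$ and $d_k$ by $\Delta$.

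The matrix $\mathbf P^2$ lies in $\mathcal P_K(\Delta)$. Its top cycle is $B_k$, and every other arm has regret $\gamma$. Write $\Pr_q$ and $\mathbf E_q$ for the experiment of drawing $(\omega,k,l)$ and running the algorithm on $\mathbf P^q$ for $T$ trials.

**Step 3: Four counts.** Let $N_1$, $N_2$ and $N_3$ count the trials involving, respectively, an arm of $B_k$, the arm $b_k$, and the arm $c_l$. Let $N_4$ count the trials that compare $c_l$ with an arm of $B_k$. We claim that

$$\mathbf E_1N_1\le\frac{8R}{\eta n},\qquad \mathbf E_0N_2\le\frac{32R}n,\qquad \mathbf E_0N_3\le\frac{32R}n,\qquad \mathbf E_0N_4\le\frac{32R}{n^2}.\tag{6}$$

To see this, run the algorithm on the unmodified matrix $\mathbf P^\omega$. Then $(k,l)$ is independent of $\omega$ and of the run. If $N(i)$ is the number of trials involving arm $i$, we have $\mathbf E\sum_ir(i)N(i)\le2R$. Using (5) and averaging over $(k,l)$ gives

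$$\mathbf E\big[N_1\mathbf 1(\sigma_k=l,\tau_l=1)\big]\le\frac{2R}{\eta n^2},\qquad \mathbf E\big[N_2\mathbf 1(\sigma_k=0)\big]\le\frac{8R}n,$$

$$\mathbf E\big[N_3\mathbf 1(\tau_l=0)\big]\le\frac{8R}n,\qquad \mathbf E\big[N_4\mathbf 1(\tau_l=0)\big]\le\frac{8R}{n^2}.$$

The first inequality uses that each $k$ has at most one $l$ with $\sigma_k=l$. The last uses that a trial involving $c_l$ meets at most one block.

Conditioning on $\{\sigma_k=0,\tau_l=0\}$ gives $(k,l)$, the matrix and the run the same joint law as in experiment 0. Indeed, this event has probability $1/4$ for every value of $(k,l)$, and it leaves the other coordinates of $\omega$ unaffected. In the same way, conditioning on $\{\sigma_k=l,\tau_l=1\}$, which has probability $1/(4n)$, gives experiment 1. Dividing by these probabilities proves (6).

**Step 4: Change of measure.** Let $\kappa=10^{-4}$, and assign the four counts the limits

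$$\lambda_1=\lambda_3=\kappa/\Delta^2,\qquad \lambda_2=\kappa/\gamma^2,\qquad \lambda_4=\kappa/\eta^2.$$

Stop the run as soon as the algorithm selects a pair that would take some count above its limit, before the outcome is revealed. Let $F_p$ be the event that the run is stopped at a pair that would take $N_p$ above $\lambda_p$, and let $F=F_1\cup\dots\cup F_4$. The *stopped record* consists of $(\omega,k,l)$, the algorithm's random seed and the revealed outcomes. It determines each of these events.

The orientation of a pair in Step 1 depends on the state only through whether its arms lie in $V$. So $\mathbf P^0$ and $\mathbf P^1$ differ only on pairs meeting $B_k\cup\{c_l\}$. They agree on all edges of margin $\frac14$ listed in the first margin rule, and on the edges from $c_l$ to any other block $B_{k'}$ with $\sigma_{k'}=l$. They differ by at most $2\eta$ on the pairs between $c_l$ and $B_k$, and by at most $2\Delta$ on the remaining pairs.

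Likewise, $\mathbf P^0$ and $\mathbf P^2$ differ only on pairs meeting $B_k$. The difference is at most $2\gamma$ on pairs containing $b_k$, and at most $2\Delta$ on the others.

All entries lie in $[\frac14,\frac34]$. In this range, two Bernoulli laws whose means differ by at most $2v$ have KL divergence at most $(2v)^2/\frac3{16}\le22v^2$. By the chain rule, the divergence between the laws of the stopped record is at most

$$22(\Delta^2\lambda_1+\Delta^2\lambda_3+\eta^2\lambda_4)=66\kappa$$

for experiments 0 and 1, and at most $22(\Delta^2\lambda_1+\gamma^2\lambda_2)=44\kappa$ for experiments 0 and 2. By Pinsker's inequality, both total variation distances are at most $\sqrt{33\kappa}<0.1$.

On $F_p$, the unstopped run has $N_p>\lambda_p$. Put

$$\Psi=\min\{\eta n/\Delta^2,\ n/\gamma^2,\ n^2/\eta^2\}.$$

Markov's inequality, (6) and $\Delta\le\gamma$ now give

$$\begin{aligned}
\Pr\nolimits_2(F)&\le0.2+\Pr\nolimits_1(F_1)+\sum_{p=2}^4\Pr\nolimits_0(F_p)\\
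&\le0.2+\frac R\kappa\left(\frac{8\Delta^2}{\eta n}+\frac{32\gamma^2}n+\frac{32\Delta^2}n+\frac{32\eta^2}{n^2}\right)\\
&\le0.2+\frac{104R}{\kappa\Psi}.
\end{aligned}$$

Suppose that $R\le\kappa\Psi/520$. Then $\Pr_2(F)\le0.4$. Outside $F$ we have $N_1\le\kappa/\Delta^2\le T/2$, so at least $T/2$ trials avoid $B_k$. Each such trial costs $\gamma$ under $\mathbf P^2$, and hence $R\ge0.3\,\gamma T$. In either case,

$$R\ge\min\{\kappa\Psi/520,\ 0.3\,\gamma T\}.\tag{7}$$

**Step 5: Choice of margins.** Let $\eta=\min\{\frac14,(n\Delta^2)^{1/3}\}$, which is at least $\Delta$. Then

$$\frac{\eta n}{\Delta^2}=\min\left\{\frac n{4\Delta^2},\Big(\frac n\Delta\Big)^{4/3}\right\},\qquad\frac{n^2}{\eta^2}\ge\Big(\frac n\Delta\Big)^{4/3}.$$

Let $\gamma$ be the point of $[\Delta,\frac14]$ closest to $(n/T)^{1/3}$. Then

$$\frac n{\gamma^2}\ge\min\left\{\frac n{\Delta^2},\,n^{1/3}T^{2/3}\right\},\qquad\gamma T\ge\min\left\{\frac T4,\,n^{1/3}T^{2/3}\right\}.$$

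Both $\Psi$ and $\gamma T$ are therefore at least $\frac14\Phi(n,T,\Delta)\ge\frac14\,10^{-4/3}\,\Phi(K,T,\Delta)$. Substituting into (7) proves the theorem. □

## D Proof of Theorem 9

We use Camion's theorem [18]: every strongly connected tournament on at least three vertices has a directed Hamiltonian cycle.

PROOF. Take a tournament on which $\mathrm S\ne\mathrm{TC}$ and whose top cycle has $k$ arms. A top cycle cannot have two arms, and if it has one then $\mathrm S$ equals it. So $k\ge3$, and the top cycle has a Hamiltonian cycle.

Since $\mathrm S$ selects a nonempty proper subset of this cycle, some edge of the cycle goes from a selected arm to an unselected one. Label the cycle $1\to2\to\dots\to k\to1$ so that $k$ is selected and $1$ is not. Give margin $\frac14$ to the edges of this cycle and to all edges from $[k]$ to the other arms. Give margin $\Delta$ to all remaining edges. Call the resulting matrix $\mathbf P^{(1)}$.

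For $v\in[k]$, obtain $\mathbf P^{(v)}$ by rotating the labels of the cycle so that $v$ takes the place of $1$. As $\mathrm S$ commutes with relabeling, under $\mathbf P^{(v)}$ the arm $v$ and all arms outside $[k]$ have regret $\frac14$. Rotation preserves the cycle edges and the edges leaving $[k]$. Any two of these matrices therefore differ by at most $2\Delta$ in every entry.

Fix an algorithm, and let

$$n=\min\{T,\lfloor1/(16\Delta^2)\rfloor\}\ge\tfrac1{32}\min\{T,\Delta^{-2}\}.$$

Let $X_v$ be the fraction of the first $n$ trials on which $i_t=v$ or $i_t\notin[k]$. Write $\mathbf E_v$ for expectation under $\mathbf P^{(v)}$. Since $\sum_vX_v\ge1$, some $v$ has $\mathbf E_1X_v\ge1/k$.

Let $Q$ be the likelihood ratio of the first $n$ trials under $\mathbf P^{(1)}$ relative to $\mathbf P^{(v)}$. Consider a trial whose Bernoulli means under these matrices are $p$ and $q$. Under $\mathbf P^{(v)}$, the conditional second moment of its factor in $Q$ is

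$$1+\frac{(p-q)^2}{q(1-q)}\le1+\frac{64}3\Delta^2.$$

Hence $\mathbf E_vQ^2\le e^{4/3}<4$. By the Cauchy–Schwarz inequality and $X_v\in[0,1]$,

$$k^{-2}\le(\mathbf E_1X_v)^2=(\mathbf E_v[QX_v])^2\le4\,\mathbf E_vX_v .$$

Each trial counted by $X_v$ costs at least $\frac18$ under $\mathbf P^{(v)}$. Therefore

$$\mathbf E_v\,\mathcal R_T^{\mathrm S}\ge\frac n8\,\mathbf E_vX_v\ge\frac n{32k^2}\ge\frac{\min\{T,\Delta^{-2}\}}{1024\,k^2}.\qquad\square$$
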